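# Asymptotically Tight Hardness of Pseudo-Approximations for k-Center with Covering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Colorful $k$-Center asks for $k$ balls of smallest radius that cover a prescribed number of points from each of $\gamma$ colors. The known true approximations need time exponential in $\gamma$. In polynomial time, Bandyapadhyay, Inamdar, Pai, and Varadarajan obtain twice the optimal radius with $k+\gamma-1$ centers. We show that this price of one center per color is asymptotically optimal. Unless $\mathtt{P}=\mathtt{NP}$, for no fixed $\varepsilon>0$ does a polynomial-time algorithm achieve a finite approximation guarantee with $k+(1-\varepsilon)\gamma$ centers, even on the real line. Under the Exponential Time Hypothesis, this holds as soon as $\gamma$ may grow faster than logarithmically in the number of points.

We then sharpen the lower-order term. Unless $\mathtt{FPT}=\mathtt{W}[1]$, even $k+\gamma-\gamma^{1/2+\varepsilon}$ centers do not suffice in polynomial time, already for polylogarithmically many colors. Under the same assumptions, both bounds apply to the additive error for $\gamma$-dimensional Knapsack with unit profits.

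## 1 Introduction

A clustering that may discard outliers can end up discarding an entire group of people. Bandyapadhyay et al. [4] proposed to prevent this by giving each group its own covering requirement. For a metric space $(X,d)$ and $C\subseteq X$, let $B(C,r)$ be the set of points within distance $r$ of $C$.

**Definition 1** ($\gamma$-Colorful $k$-Center, $\gamma$CkC [4]). The input consists of a finite metric space $(X,d)$, color classes $X_1,\dots,X_\gamma\subseteq X$, requirements $m_1,\dots,m_\gamma\in\mathbb{Z}_{\ge0}$, and an integer $k\ge1$. The task is to minimize $r$ over all $C\subseteq X$ with $|C|\le k$ and
$$|B(C,r)\cap X_\ell|\ge m_\ell\qquad\forall \ell\in[\gamma].$$

Algorithms for $\gamma$CkC pay for the colors either in time or in centers. Among those that open only $k$ centers, Anegg, Angelidakis, Kurpisz, and Zenklusen [2] gave a $4$-approximation in time $|X|^{O(\gamma)}$, and Jia, Sheth, and Svensson [15] gave a $3$-approximation in time $|X|^{O(\gamma^2)}$. See [3] for knapsack and matroid versions. The pseudo-approximation of [4] instead runs in polynomial time for every $\gamma$. It rounds up a sparse extreme point of an LP and achieves twice the optimal radius with $k+\gamma-1$ centers. A violation linear in $\gamma$ also appears in later work on priority versions [7].

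Some violation is necessary. It is shown in [2] that no finite guarantee is possible in polynomial time with $k$ centers unless $\mathtt{P}=\mathtt{NP}$. Under the Exponential Time Hypothesis (ETH), this already holds for $\gamma=\omega(\log|X|)$. A reduction from Set Cover in [2] also excludes $ck\log|X|$ centers for some constant $c>0$.

These reductions cannot account for the additive term $\gamma-1$, because they set all requirements to $1$. If such an instance has a solution of radius $0$, then one with $k+\gamma/2$ centers is easy to find. Open centers that serve two new colors as long as possible, after which at most $k$ colors remain.

The strongest additive bound we can extract from earlier work also stops at $\gamma/2$. Vertex Cover can be written with one constraint per vertex $v$, namely $\deg(v)z_v+\sum_{w\sim v}z_w\ge\deg(v)$. Its hardness of approximation below factor $2$ then excludes $(1/2-\varepsilon)\gamma$ additional centers. That hardness was shown under the Unique Games Conjecture in [16], and as NP-hardness in the recent preprint [18]. This leaves the following question.

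> *Can a polynomial-time algorithm for $\gamma$CkC use substantially less than one additional center per color, if we accept a worse radius?*

We show that it cannot unless $\mathtt{P}=\mathtt{NP}$.

### 1.1 Our results

Our instances lie on the real line, and their color classes partition $X$. As in [2], several points may share a location.

**Definition 2.** For a function $\Delta=\Delta(\gamma)$, the problem $\mathrm{Gap}[\Delta]$ asks to distinguish two kinds of $\gamma$CkC instances on the real line:

- YES: at most $k$ centers suffice to meet all requirements with radius $0$.
- NO: no set of at most $k+\Delta$ centers meets all requirements with radius $0$.

Any algorithm that opens at most $k+\Delta$ centers and has a finite approximation guarantee solves $\mathrm{Gap}[\Delta]$. In particular, $\mathrm{Gap}[\gamma-1]$ is solvable in polynomial time by [4]. Our first result shows that the leading constant is optimal.

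**Theorem 3.** For every $\varepsilon\in(0,1)$, $\mathrm{Gap}[(1-\varepsilon)\gamma]$ is NP-hard. Moreover, assuming ETH, for every $f(n)=\omega(\log n)$ it has no polynomial-time algorithm on instances with $\gamma\le f(|X|)$.

Thus the hardness result of [2] for $k$ centers extends to $k+(1-\varepsilon)\gamma$ centers, with the same assumptions and the same range of $\gamma$. Our second result bounds the number of centers that can be saved much more sharply.

**Theorem 4.** For every $\varepsilon\in(0,1/2)$ there are constants $c,\delta>0$ such that $\mathrm{Gap}[\gamma-\gamma^{1/2+\varepsilon}]$

1. has no polynomial-time algorithm unless $\mathtt{FPT}=\mathtt{W}[1]$, even on instances with $\gamma\le(\log|X|)^c$, and
2. has no algorithm with running time $|X|^{O(\gamma^\delta)}$ unless ETH fails.

Shared locations are only a convenience. One can spread the points of each location over an interval of length $1$ and keep these intervals more than $\beta$ apart. The theorems then exclude any guarantee $\beta\le2^{\mathrm{poly}(|X|)}$ for distinct points.

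At radius $0$, $\gamma$CkC is a covering program with one binary variable per location. Complementing the variables turns it into a knapsack problem, which gives the following consequence.

**Corollary 5.** Consider the programs $\min\{\mathbf{1}^\top z: Az\ge m\}$ and $\max\{\mathbf{1}^\top z: Az\le m\}$ over binary vectors $z$, with $\gamma$ rows and nonnegative integer data encoded in unary. Fix $\varepsilon\in(0,1/2)$. Neither program can be solved in polynomial time with additive error $(1-\varepsilon)\gamma$ unless $\mathtt{P}=\mathtt{NP}$, or with additive error $\gamma-\gamma^{1/2+\varepsilon}$ unless $\mathtt{FPT}=\mathtt{W}[1]$.

For both programs, rounding an optimal extreme point has additive error less than $\gamma$. Lower bounds on multiplicative guarantees and running times for multidimensional Knapsack can be found in [6, 9].

### 1.2 Main technical ideas and organization

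Every color that a reduction spends on enforcing its own structure increases $\gamma$, and so hands the algorithm one more center. Only $o(\gamma)$ colors can therefore be used for this purpose, and they must withstand almost $\gamma$ additional centers.

Our first ingredient, in Section 2, is a simulation of monotone circuits that is robust in this sense. It spends one color per input and one per disjunction, and conjunctions cost no color. Each true input costs one center, while each gate is represented by so many centers that the additional ones cannot change its value. Monotone circuits were reduced to problems on linear inequalities by Eickmeyer, Grohe, and Grüber [11]. Shifting signed coefficients against a cardinality constraint appears, for example, in the Subset Sum instances of [15].

Our second ingredient is a family of circuits with few disjunctions that either accept a tiny set of inputs or need almost all of them. In Section 3 we obtain them from Set Cover and from a hashing construction of Marx [17], which proves Theorem 3.

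In Section 4 we stack copies of Marx's construction and connect them by dispersers, which proves Theorem 4. Layered amplification for monotone circuits goes back to Alekhnovich and Razborov [1] and to [11], and Umans [19] used dispersers to amplify such gaps. See [8, 12] for recent work on minimum satisfying assignments of monotone circuits. A large ratio between the two cases is not enough for us, because we must bound the number of inputs that can stay *false*. We do this with a final disperser applied in the reverse direction.

All logarithms are to base $2$.

## 2 From monotone circuits to γCkC

We describe circuits in a form that counts disjunctions and conjunctions separately.

**Definition 6.** A *circuit* $\Phi$ has a nonempty set $U$ of *inputs* and a set $\mathcal{G}$ of *gates*, together called *nodes*. Each gate has a list of *terms*, and each term is a set of nodes. Lists and terms may be empty. The dependencies between gates are acyclic, and a designated gate $\rho$, the *root*, occurs in no term.

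Given $I\subseteq U$, an input is *active* if it lies in $I$. A gate is *active* if one of its terms contains only active nodes. The set $I$ is *accepted* if $\rho$ is active. Let $\mathrm{opt}(\Phi)$ be the smallest size of an accepted set, or $\infty$ if there is none.

Different list entries always count as different terms. Inputs have *height* $0$. The height of a gate is the smallest positive integer that exceeds the heights of all nodes in its terms. The height of $\Phi$ is that of $\rho$.

To *substitute* a set $\Gamma$ of nodes for an input $v$ means to replace $v$ by the members of $\Gamma$ in every term containing $v$. This creates no gates or terms.

**Lemma 7.** Let $\Phi$ be a circuit with $n$ nodes, $t$ terms, and height $h$. In time $\mathrm{poly}(t,n^h)$ one can construct an integer $T$ and at most $(t+1)n^{2h+4}$ points on the line, with $\gamma=n+1$ colors and their requirements, such that the following holds for all $a\in\{0,\dots,|U|\}$. The requirements can be met with radius $0$ by at most $T+a$ centers if and only if $\mathrm{opt}(\Phi)\le a$.

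*Proof.* Note that $n\ge2$ and $|U|<n$. Let $R=n^{h+1}$ and $T=Rn^h$. There is one color for each node and one further color $0$. The color $\rho$ has requirement $T+R$, and all other colors have requirement $T$.

We use the following distinct locations.

- For every term there are $T$ locations *belonging* to it. There are also $T$ *idle* locations, which belong to no term. We call all of these locations *light*.
- For every input $v$ there is one *input location*, which holds $T$ points of color $v$.

A light location $e$ holds one point of color $0$ and $1+\sigma_v(e)$ points of color $v$ for each node $v$, where
$$\sigma_v(e)=\begin{cases}+1&\text{if $e$ belongs to a term in the list of $v$,}\\-1&\text{if $e$ belongs to a term that contains $v$,}\\0&\text{otherwise.}\end{cases}$$
The first two cases are disjoint by acyclicity. The number of points is at most $(t+1)T(2n+1)+nT\le(t+1)n^{2h+4}$.

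Suppose first that a set $I$ with $|I|\le a$ is accepted. For each active gate, fix one of its terms that contains only active nodes. Unfold these choices into a tree. Its root is labeled $\rho$, and a vertex labeled by a gate has one child for each member of that gate's fixed term. Let $\pi(v)$ be the number of vertices labeled $v$. Vertices labeled by gates have depth less than $h$, so there are at most $\sum_{i<h}n^i\le n^h$ of them.

For each active gate $g$, open centers at $R\pi(g)$ locations belonging to its fixed term. This uses at most $T$ centers. Open idle locations until exactly $T$ light locations are open, and then open the input locations of $I$.

Color $0$ and the colors in $I$ are now satisfied. The sum of $\sigma_\rho$ over the open light locations is $R$. For any other gate $v$, the sum of $\sigma_v$ is
$$R\pi(v)-R\sum_{g:\ v\text{ lies in the fixed term of }g}\pi(g)=0.$$
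It is also $0$ for an input $v\notin I$, since $v$ lies in no fixed term. Hence all requirements are met.

Conversely, suppose that at most $T+a$ centers meet all requirements. Let $E$ be the set of light locations containing a center. Let $I$ be the set of inputs whose input location contains a center. Color $0$ forces $|E|\ge T$, so $|I|\le a$. It remains to show that $I$ is accepted.

Let $\mathrm{supply}(v)$ be the number of $e\in E$ with $\sigma_v(e)=+1$. For $v\ne\rho$, let $\mathrm{demand}(v)$ be the number of $e\in E$ with $\sigma_v(e)=-1$, and set $\mathrm{demand}(\rho)=R$. For a node $v\notin I$, its requirement says that $|E|+\mathrm{supply}(v)-\mathrm{demand}(v)\ge T$. Since $|E|\le T+|U|$, we get
$$\mathrm{demand}(v)\le\mathrm{supply}(v)+|U|.\tag{1}$$

We prove by induction on $j$ that every inactive node $v$ of height $j$ has $\mathrm{demand}(v)\le|U|n^j$. For an input this follows from (1), as its supply is $0$. If $v$ is an inactive gate, then each of its terms contains an inactive node of height at most $j-1$. Every location counted by $\mathrm{supply}(v)$ is thus counted by the demand of such a node. There are at most $n-1$ of these nodes, so (1) gives
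$$\mathrm{demand}(v)\le(n-1)|U|n^{j-1}+|U|\le|U|n^j.$$
Finally, $\mathrm{demand}(\rho)=n^{h+1}>|U|n^h$, so the root is active. ∎

We use the lemma in the following form.

**Corollary 8.** Let $b\in\{0,\dots,|U|\}$, and set $k=T+b$ in the construction of Lemma 7. If $\mathrm{opt}(\Phi)\le b$, we obtain a YES instance. If $\mathrm{opt}(\Phi)>|U|-b$, we obtain a NO instance for every
$$\Delta\le\gamma-(2b+|\mathcal{G}|+1).$$

*Proof.* As $\gamma=|U|+|\mathcal{G}|+1$, we have $k+\Delta\le T+|U|-b$. Apply Lemma 7 with $a=b$ and with $a=|U|-b$. ∎

Adding points of color $v$ to the input location of $v$ does not affect any of these properties. We may therefore *pad* an instance to any larger number of points.

## 3 Hardness with (1−ε)γ additional centers

By Corollary 8, we need circuits for which both $b$ and $|\mathcal{G}|$ are small fractions of $|U|$. Subsection 3.1 derives them from circuits with a large constant multiplicative gap, and Subsection 3.2 supplies the latter. Both use the following standard hash family, whose construction is recalled in Appendix A.

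**Lemma 9.** Let $V$ be a set of size $N\ge2$, let $q\ge2$ be an integer, and let $s=q\lceil\log N\rceil$. In time $\mathrm{poly}(N,q)$ one can compute functions $\varphi_1,\dots,\varphi_s:V\to[q]$ such that any two distinct elements of $V$ collide under at most a $4/q$ fraction of them.

### 3.1 From multiplicative to additive gaps

**Lemma 10.** Fix $\varepsilon\in(0,1)$ and a power of two $P\ge3/\varepsilon$. Let $\Psi$ be a circuit of height at most $3$ with $N\ge2$ inputs, $g$ gates, and $t$ terms, and let $\kappa\ge1$ be an integer. In time $\mathrm{poly}(N,g,t,\kappa)$ one can construct an instance of $\mathrm{Gap}[(1-\varepsilon)\gamma]$ with
$$\gamma=O(g+\kappa^3\log N)\qquad\text{and}\qquad|X|\le(t+1)\gamma^{10}.$$
It is a YES instance if $\mathrm{opt}(\Psi)\le\kappa$, and a NO instance if $\mathrm{opt}(\Psi)\ge4P^2\kappa$.

*Proof.* Let $V$ be the input set of $\Psi$. Let $M$ be the power of two with $\kappa P\le M<2\kappa P$, and let $q=8MP$. Take $\varphi_1,\dots,\varphi_s:V\to\mathbb{F}_q$ from Lemma 9, and fix $Z\subseteq\mathbb{F}_q$ with $|Z|=q/M$. Define
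$$U=[s]\times\mathbb{F}_q^2\times[r],\qquad\Gamma(v)=\{(i,x,y,j)\in U:\ x\varphi_i(v)+y\in Z\},$$
where $r$ is the smallest positive integer with $|U|\ge P(g+1)$. Let $\Phi$ be the circuit with inputs $U$ obtained by substituting $\Gamma(v)$ for each $v\in V$. Let $b=|U|/P$, which is an integer.

Each $\Gamma(v)$ has size $|U|/M$. Hence $\mathrm{opt}(\Psi)\le\kappa$ implies $\mathrm{opt}(\Phi)\le\kappa|U|/M\le b$.

Now let $\mathrm{opt}(\Psi)\ge\lambda:=4P^2\kappa$, and let $I$ be accepted by $\Phi$. The set $\{v:\Gamma(v)\subseteq I\}$ is accepted by $\Psi$, so it has a subset $S$ of size $\lambda$. Draw an element of $U$ uniformly at random, and let $Y$ count the $v\in S$ for which it lies in $\Gamma(v)$.

If $\varphi_i(v)\ne\varphi_i(v')$, then $x\varphi_i(v)+y$ and $x\varphi_i(v')+y$ are independent and uniform. So for $v\ne v'$, the random element lies in $\Gamma(v)\cap\Gamma(v')$ with probability at most $1/M^2+4/(qM)$. Therefore
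$$\mathbb{E}[Y]=\frac{\lambda}{M}\qquad\text{and}\qquad\mathrm{Var}[Y]\le\frac{\lambda}{M}+\frac{4\lambda^2}{qM}.$$
By Chebyshev's inequality,
$$\frac{|U\setminus I|}{|U|}\le\Pr[Y=0]\le\frac{M}{\lambda}+\frac{4M}{q}<\frac1P.$$
Thus $\mathrm{opt}(\Phi)>|U|-b$.

Since $2b+g+1\le3|U|/P\le\varepsilon\gamma$, Corollary 8 yields the required instance. The size bounds follow from $|U|\le q^3\lceil\log N\rceil+P(g+1)$ and Lemma 7. ∎

### 3.2 Proof of Theorem 3

We start from the following known hardness results.

**Theorem 11** ([5, 10, 14]).

1. For every constant $c>1$, given a Set Cover instance and an integer $\kappa$, it is NP-hard to distinguish optimum at most $\kappa$ from optimum at least $c\kappa$.
2. Unless $\mathtt{FPT}=\mathtt{W}[1]$, the existence of a $\kappa$-clique in an $N$-vertex graph cannot be decided in time $F(\kappa)\,\mathrm{poly}(N)$ for any computable $F$.
3. Assuming ETH, there is $\xi>0$ such that 3-SAT with $\mu$ clauses cannot be solved in time $O(2^{\xi\mu})$.

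We also use the usual reduction from 3-SAT to Clique. For $\kappa\ge2$, split the clauses into $\kappa$ groups of size at most $\lceil\mu/\kappa\rceil$. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments from different groups. After adding isolated vertices, the graph has
$$N=\kappa\cdot8^{\lceil\mu/\kappa\rceil}\tag{2}$$
vertices, and it has a $\kappa$-clique if and only if the formula is satisfiable.

The next lemma is the construction of Marx [17], specialized to Clique. We arrange it so that the number of gates is logarithmic in $N$ and does not depend on $\kappa$.

**Lemma 12.** Given a graph $G=(V,E)$ with $N\ge2$ vertices and integers $\kappa,\lambda\ge2$, one can construct in time $\mathrm{poly}(N,\lambda^\kappa)$ a circuit $\Psi$ with input set $V$ such that:

1. $\Psi$ has height at most $3$, at most $24\lambda^6\lceil\log N\rceil$ gates, and at most $\lambda^{O(\kappa)}N^2\log N$ terms.
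2. If $G$ has a $\kappa$-clique, then $\mathrm{opt}(\Psi)\le\kappa$. Otherwise, $\mathrm{opt}(\Psi)\ge\lambda$.

*Proof.* Apply Lemma 9 with $q=2\lambda^2$. The circuit has three kinds of gates.

- For $i\in[s]$ and $x,y\in[q]$, the gate $g_{i,x,y}$ has a term $\{v,w\}$ for each ordered pair of adjacent vertices with $\varphi_i(v)=x$ and $\varphi_i(w)=y$.
- For $i\in[s]$, the gate $g_i$ has the term $\{g_{i,x_a,x_b}:1\le a<b\le\kappa\}$ for each $(x_1,\dots,x_\kappa)\in[q]^\kappa$.
- The root has the single term $\{g_1,\dots,g_s\}$.

There are $1+s+sq^2\le3sq^2$ gates and at most $1+sq^\kappa+sN^2$ terms, which proves the first part.

A clique $\{v_1,\dots,v_\kappa\}$ activates each $g_i$ through the tuple $(\varphi_i(v_1),\dots,\varphi_i(v_\kappa))$, so it is accepted.

Conversely, let $S$ be accepted with $|S|<\lambda$. The fraction of functions $\varphi_i$ with a collision on $S$ is less than $(\lambda^2/2)(4/q)=1$. Choose $i$ such that $\varphi_i$ is injective on $S$, and let $(x_1,\dots,x_\kappa)$ be a tuple activating $g_i$. Each $x_a$ has a unique preimage $v_a\in S$. For $a<b$ the gate $g_{i,x_a,x_b}$ is active, so $v_a$ and $v_b$ are adjacent, and in particular distinct. Hence $G$ has a $\kappa$-clique. ∎

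*Proof of Theorem 3.* A Set Cover instance is a circuit of height $2$ whose inputs are the sets. Each element is a gate with a singleton term for every set containing it, and the root has one term consisting of all elements. NP-hardness follows from Lemma 10 and the first part of Theorem 11 with $c=4P^2$.

For the second statement, suppose that a polynomial-time algorithm exists for instances with $\gamma\le f(|X|)$. Fix a constant $\kappa\ge2$. Given an $N$-vertex graph, apply Lemma 12 with $\lambda=4P^2\kappa$, followed by Lemma 10. The resulting instance has $\gamma=O(\log N)$ and $|X|=O(N^2\log^{11}N)$, where the hidden constants depend on $\kappa$ and $\varepsilon$. For large $N$ we can pad it to $|X|=N^3$, and then $\gamma\le f(|X|)$.

We can thus detect $\kappa$-cliques in time $O(N^{c'})$, with an exponent $c'$ that does not depend on $\kappa$. By (2), this solves 3-SAT in time $O(2^{3c'\mu/\kappa})$. Choosing $\kappa>3c'/\xi$ contradicts the third part of Theorem 11. ∎

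## 4 Hardness with γ − γ^{1/2+ε} additional centers

We now need both $b$ and $|\mathcal{G}|$ to be roughly $\sqrt{|U|}$. Lemma 12 uses about $\lambda^6$ gates to force $\lambda$ inputs, which is too many. We therefore apply it with a small $\lambda$ and repeat it over many layers, so that its overhead enters the gate count only once.

The layers are connected by the following dispersers. They are the extractors of Guruswami, Umans, and Vadhan [13, Theorem 1.5] with error $1/4$ and truncated output, where $\Gamma(x)$ is the set of outputs over all seeds. We write $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$.

**Theorem 13** ([13]). For every $\alpha\in(0,1)$ there is an integer $c_\alpha$ with the following property. For all positive integers $n,j,m$ with $j\le n$ and $m\le(1-\alpha)j$, there is a map $\Gamma$ from $\{0,1\}^n$ to subsets of $\{0,1\}^m$, computable in time $\mathrm{poly}(n)$, such that

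1. $|\Gamma(x)|\le(2n)^{c_\alpha}$ for every $x$, and
2. $|\Gamma(S)|\ge\frac34\cdot2^m$ whenever $|S|\ge2^j$.

The main lemma of this section is the following. We first derive Theorem 4 from it, and prove it in Subsection 4.2.

**Lemma 14.** Fix an integer $L\ge1$. Given a graph $G$ with $N\ge2$ vertices and an integer $\kappa\ge2$, one can construct an integer $Q$ with $6\le Q\le(\kappa\log N)^{O(1)}$ and a circuit $\Phi$ such that:

1. $\Phi$ has $Q^{2L}$ inputs, at most $3Q^{L+12}$ gates, and height at most $3L+1$.
2. If $G$ has a $\kappa$-clique, then $\mathrm{opt}(\Phi)\le Q^{L+1}$.
3. Otherwise, $\mathrm{opt}(\Phi)>Q^{2L}-Q^{L+1}$.

The running time and the number of terms are at most $Q^{O(\kappa)}\mathrm{poly}(N)$. Hidden constants depend only on $L$.

### 4.1 Proof of Theorem 4

Let $L=\lceil7/\varepsilon\rceil$. Apply Lemma 14, and then Corollary 8 with $b=Q^{L+1}$. Since $\gamma\ge Q^{2L}$ and $2\varepsilon L\ge13$,
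$$2b+|\mathcal{G}|+1\le6Q^{L+12}\le Q^{L+13}\le\gamma^{1/2+\varepsilon}.$$
This is therefore a reduction from Clique to $\mathrm{Gap}[\gamma-\gamma^{1/2+\varepsilon}]$.

The height of $\Phi$ is constant. Hence, for a constant $c_0$ depending only on $\varepsilon$,
$$\gamma\le(\kappa\log N)^{c_0}\qquad\text{and}\qquad|X|\le(\kappa\log N)^{O(\kappa)}\,\mathrm{poly}(N).\tag{3}$$
The running time of the reduction obeys a bound of the same form as $|X|$.

For the first part, pad the instance so that $|X|\ge\max\{N,2^\kappa\}$. Then $\gamma\le(\log|X|)^{2c_0}$. For $a\ge1$ we have $(\log N)^a=(a\log N^{1/a})^a\le a^aN$. So the size and the running time are at most $\kappa^{O(\kappa)}\mathrm{poly}(N)$. By the second part of Theorem 11, a polynomial-time algorithm would imply $\mathtt{FPT}=\mathtt{W}[1]$.

For the second part, start from a 3-SAT formula with $\mu$ clauses and use (2) with $\kappa=\lceil\sqrt\mu\,\rceil$. Then $\log N=O(\sqrt\mu)$, so (3) gives $\gamma=O(\mu^{c_0})$ and $\log|X|=O(\sqrt\mu\log\mu)$. For $\delta=1/(4c_0)$ we obtain
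$$|X|^{O(\gamma^\delta)}=2^{O(\mu^{3/4}\log\mu)}.$$
An algorithm with this running time would contradict the third part of Theorem 11. ∎

### 4.2 Proof of Lemma 14

*Parameters.* Let $\alpha=1/(L+1)$ and $\nu=\lceil\log N\rceil$. For a positive integer $p$, set
$$Q=2^p,\qquad n=2Lp+\nu,\qquad D=(2n)^{c_\alpha}.$$
Choose the smallest $p$ such that
$$Q\ge1536\,\nu\qquad\text{and}\qquad Q\ge4D(\kappa D)^L.\tag{4}$$
The right-hand sides are polynomial in $p$, $\kappa$, and $\nu$, so $Q\le(\kappa\log N)^{O(1)}$.

Let $\Psi$ be the circuit of Lemma 12 for $G=(V,E)$, $\kappa$, and $\lambda=2Q^2$. It has at most $1536\,Q^{12}\nu\le Q^{13}$ gates.

*Construction.* Take disjoint sets $W_0,\dots,W_L$ of gates with $|W_i|=Q^i$, and a set $U$ of $Q^{2L}$ inputs. Theorem 13 provides the following maps, all of whose values are sets of size at most $D$.

- For $0\le i<L$, the map $\Gamma_i$ sends pairs in $W_i\times V$ to subsets of $W_{i+1}$. Any $Q^{i+2}$ pairs together cover at least $3/4$ of $W_{i+1}$.
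- The map $\Gamma_L$ sends inputs in $U$ to subsets of $W_L$. Any $Q^{L+1}$ inputs together cover at least $3/4$ of $W_L$.

Indeed, each domain has at most $2^n$ elements. The pairs $(j,m)$ we use are $((i+2)p,(i+1)p)$ for $0\le i<L$ and $((L+1)p,Lp)$. All of them satisfy $j\le n$ and $m/j\le L/(L+1)=1-\alpha$.

For $0\le i<L$, make each $w\in W_i$ the root of its own copy of $\Psi$. In this copy, substitute $\Gamma_i(w,v)$ for each input $v\in V$. The root of $\Phi$ is the single gate in $W_0$.

For $w\in W_L$, let $U_w=\{u\in U:w\in\Gamma_L(u)\}$. Call $w$ *crowded* if $|U_w|>4DQ^L$. Since $\sum_w|U_w|\le DQ^{2L}$, less than a quarter of $W_L$ is crowded. Each $w\in W_L$ gets a single term, which is empty if $w$ is crowded and equals $U_w$ otherwise.

The circuit has height at most $3L+1$. Its number of gates is at most
$$Q^{13}\sum_{i<L}Q^i+Q^L\le3Q^{L+12}.$$
The bounds on the number of terms and the running time follow from Lemma 12.

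*Completeness.* Suppose that $G$ has a $\kappa$-clique. Then $\Psi$ accepts a set $K$ of size at most $\kappa$. Let $A_0=W_0$ and $A_{i+1}=\Gamma_i(A_i\times K)$, so that $|A_L|\le(\kappa D)^L$. Let $I$ be the union of the terms of the gates in $A_L$. By (4),
$$|I|\le(\kappa D)^L\cdot4DQ^L\le Q^{L+1}.$$
All gates of $A_L$ are active under $I$. If all gates of $A_{i+1}$ are active, then so are all gates of $A_i$, because $\Psi$ accepts $K$. Hence $I$ is accepted.

*Soundness.* Suppose that $G$ has no $\kappa$-clique, and let $I$ be accepted. Let $A_i$ now denote the set of active gates in $W_i$. We show by induction that $|A_i|\ge\frac34Q^i$. This holds for $i=0$.

For $i<L$ and $w\in A_i$, the set $\{v\in V:\Gamma_i(w,v)\subseteq A_{i+1}\}$ is accepted by $\Psi$, so it has at least $2Q^2$ elements. Thus at least $\frac34Q^i\cdot2Q^2\ge Q^{i+2}$ pairs $(w,v)$ satisfy $\Gamma_i(w,v)\subseteq A_{i+1}$. The property of $\Gamma_i$ gives $|A_{i+1}|\ge\frac34Q^{i+1}$, completing the induction.

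Consequently, more than half of the gates in $W_L$ are active and not crowded. Each such gate $w$ has $U_w\subseteq I$, which means that $w\notin\Gamma_L(U\setminus I)$. So $\Gamma_L(U\setminus I)$ covers less than half of $W_L$. The property of $\Gamma_L$ now forces $|U\setminus I|<Q^{L+1}$. ∎

## 5 Conclusion

Unless $\mathtt{P}=\mathtt{NP}$, the $\gamma-1$ additional centers of [4] are asymptotically optimal for polynomial-time algorithms with any finite guarantee on the radius. Our lower bounds also apply to the lottery version studied in [2], which contains $\gamma$CkC. In our instances $k$ is much larger than $\gamma$, so they complement the multiplicative bound of [2] and do not imply it.

We leave two questions open.

1. Theorem 4 leaves room to save about $\sqrt\gamma$ centers. Appendix B shows that this saving is possible on the instances produced by our reduction, but we have no such algorithm in general. Is there a polynomial-time $O(1)$-approximation with $k+\gamma-\Omega(\sqrt\gamma)$ centers?
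2. Our results do not exclude running times of the form $F(\gamma)\,\mathrm{poly}(|X|)$ for arbitrary $F$. How many additional centers do such algorithms need?

## A Construction of the hash family

*Proof of Lemma 9.* Let $\nu=\lceil\log N\rceil=s/q$. Choose all values $\varphi_i(v)$ independently and uniformly. For distinct $v,w\in V$, let $Z_{vw}$ be the number of indices $i$ with $\varphi_i(v)=\varphi_i(w)$. Then
$$\mathbb{E}\Big[\sum_{\{v,w\}}2^{Z_{vw}}\Big]\le N^2(1+1/q)^s\le4^\nu e^\nu\le2^{4\nu}.$$
Fix the values one at a time without increasing the conditional expectation of this sum. That expectation is computable in time $\mathrm{poly}(N,q)$, since each pair contributes a product over $i$ of factors in $\{1,\,2,\,1+1/q\}$. At the end, every pair has $Z_{vw}\le4\nu=4s/q$. ∎

## B A limit for reductions through circuits

No other choice of circuits in Lemma 7 can bring the exponent in Theorem 4 below $1/2$.

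**Observation 15.** Consider an instance from Lemma 7, given together with its circuit, and let $k=T+a$ with $0\le a\le|U|$. If it is a YES instance, then a solution of radius $0$ with at most $k+\gamma-2\sqrt\gamma+2$ centers can be found in polynomial time.

*Proof.* Let $u=|U|$. Choose $a+1$ disjoint blocks of $\lfloor u/(a+1)\rfloor$ inputs each. Some accepted set has size at most $a$ and therefore misses a block. The complement $I$ of that block is accepted, and we can find such a block by evaluating the circuit $a+1$ times.

The proof of Lemma 7 turns $I$ into a solution with $T+|I|$ centers. Its excess over $k$ is
$$|I|-a\le u+2-\Big(a+1+\frac{u}{a+1}\Big)\le(\sqrt u-1)^2+1\le\gamma-2\sqrt\gamma+2.\qquad∎$$
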